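# Sensitivity Functions by Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior marginal of a Bayesian network depends on any one probability parameter through a quotient of two linear functions. Kjærulff and van der Gaag showed that the coefficients of these functions, for all parameters together, can be read from the clique potentials of a junction tree after one inward and two outward propagations. We derive their theorem from a single identity: varying a parameter multiplies the joint distribution by a weight that takes three values, each linear in the parameter. The coefficients are the slope and the intercept of this weight, summed against a clique potential. No derivatives are taken and no expression is expanded and regrouped. Multiplying several weights gives the $n$-way coefficients, and corrects the published $n$-way formula.

## 1 INTRODUCTION

The numbers in a Bayesian network are seldom known exactly, and a *sensitivity analysis* asks how the conclusions of the network move when these numbers do. A one-way analysis changes one parameter at a time; an $n$-way analysis changes $n$ of them together.

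Laskey (1993) computed derivatives of posterior marginals with respect to parameters. Castillo et al. (1997) and Coupé & van der Gaag (1998) obtained the entire dependence, a quotient of linear functions, by evaluating the network repeatedly. Kjærulff & van der Gaag (2000), cited below as KG, made the number of propagations independent of the number of parameters. Their main result, Theorem 2 with Corollary 1, gives the coefficients explicitly in terms of clique potentials. It rests on the calculation that proves their Theorem 1.

In this paper, we replace that calculation by a reweighting of the joint distribution. The usual rule for co-varying parameters rescales a table, so it rescales the joint distribution by the same factors. Linearity and the values of the coefficients are both visible in these factors before any sum is taken. Reweighting is an old device; our contribution is to show that it proves the theorem unaided. The theorem is elementary, and the saving in the one-way case is a few steps. In the $n$-way case, the whole calculation over nested subsets disappears.

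Section 2 proves the identity, and Section 3 compares it with earlier arguments. The main theorem is read off in Section 4. Sections 5 and 6 treat many outputs and many parameters, respectively, and Section 7 concludes.

## 2 THE BASIC IDENTITY

We consider a Bayesian network over a finite set $V$ of variables with finite domains. Its distribution $p$ is the product of its conditional probability tables. For $K\subseteq V$, the symbol $\sum_K$ denotes summation over the configurations of $K$; a condition after a colon restricts the sum.

Let $B$ be a variable with values $b_1,\dots,b_m$ and parents $\Pi$, and let $\theta=p(b_i\mid\pi)<1$ be an entry of its table. To *vary* this parameter to $x\in[0,1]$ is to replace $\theta$ by $x$ and to multiply each $p(b_j\mid\pi)$, $j\ne i$, by $(1-x)/(1-\theta)$. This is the proportional co-variation assumed by KG. We write $p_x$ for the resulting distribution.

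The coefficient formulas of KG have $\theta$ in a denominator, so we take $\theta>0$ unless stated otherwise. Varying the parameter then means, by definition, multiplying the table of $B$ by the following *weight* $r_x=sx+t$.

| configuration of $B$ and $\Pi$ | weight $r_x$ | slope $s$ | intercept $t$ |
|---|---|---|---|
| $B=b_i,\ \Pi=\pi$ | $x/\theta$ | $1/\theta$ | $0$ |
| $B\ne b_i,\ \Pi=\pi$ | $(1-x)/(1-\theta)$ | $-1/(1-\theta)$ | $1/(1-\theta)$ |
| $\Pi\ne\pi$ | $1$ | $0$ | $1$ |

Table 1: The weight of a parameter.

**Theorem 1** *We have $p_x=p\,r_x$. Consequently, for every event $E$ and every set $K\subseteq V$ containing $B$ and $\Pi$,*

$$p_x(E)=x\sum_K p(K,E)\,s+\sum_K p(K,E)\,t. \tag{1}$$

*Proof:* One factor of the product defining $p$ is multiplied by $r_x$ and the others are unchanged, so $p_x=p\,r_x$. Since $r_x=sx+t$ depends only on the variables in $K$, summing over $E$ gives $p_x(E)=\sum_K p(K,E)\,(sx+t)$. □

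Let $e$ be the evidence and $a$ a value of a variable $A$. Applying (1) to the events $(a,e)$ and $e$ gives constants $\alpha,\beta,\gamma,\delta$ with

$$p_x(a\mid e)=\frac{\alpha x+\beta}{\gamma x+\delta} \tag{2}$$

whenever $p_x(e)>0$. This is Theorem 1 of KG. It also holds for $\theta=0$: first move the parameter to $1/2$, and vary it from there. The other entries become $(1-x)\,p(b_j\mid\pi)$ either way, so the family $p_x$ is the same.

## 3 EARLIER PROOFS

We know of two earlier routes to the coefficients.

The first works on the sum defining $p_x(a,e)$. KG split it into $m+1$ parts, divide out a table entry from each of $m$ parts, substitute the co-varied entries, expand, and collect the terms in $x$. Leonelli et al. (2017) use a similar decomposition for general multilinear models. In Theorem 1, the entries $p(b_j\mid\pi)$, $j\neq i$, are never taken out of the product. They therefore need not be cancelled later, and zeros among them need no attention.

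The second route is differential, and is the shorter of the two. It has four steps:

1. Observe that $p(e)$ is linear in the entries of each table, regarded as free variables.
2. Identify its derivative in the entry $p(b_j\mid\pi)$ with $p(b_j,\pi,e)/p(b_j\mid\pi)$ (Russell et al. 1995, Darwiche 2000).
3. Apply the chain rule through the co-variation to obtain the slope.
4. Recover the intercept from the slope and the value at $\theta$.

Chan & Darwiche (2002) give the resulting slope, and note that the values other than $b_i$ can be grouped together. Ballester-Ripoll & Leonelli (2022) spell out the last two steps. Theorem 1 uses only the observation behind the first step, that each table occurs once in the product. It obtains slope and intercept together and dispenses with the other three steps.

The identity $p_x=p\,r_x$ itself is the change of measure familiar from importance sampling. The same ratio underlies the distance measure of Chan & Darwiche (2005). Its slope $s$ is the logarithmic derivative used by Laskey (1993), whose Lemma 1 is the infinitesimal form of the identity. Closest of all, KG multiply a clique potential by this ratio in their Theorem 3. They use it to find a second point on a line, and appeal to their earlier calculation for the fact that it is a line. Table 1 shows that the ratio already supplies this fact, and the coefficients with it.

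## 4 ONE OUTPUT AND ALL PARAMETERS

To use (1) we need the tables $p(K,a,e)$ and $p(K,e)$. That propagation delivers them is classical (Lauritzen & Spiegelhalter 1988, Jensen et al. 1990), and KG take it as given. We include the standard induction only to keep the paper self-contained.

A *junction tree* is a tree of subsets of $V$, called cliques. Each variable lies together with its parents in some clique, and the cliques containing any one variable form a subtree. We assign each probability table, and the indicator of each observation, to a clique containing its variables. This gives non-negative tables $\psi_K$ with product $f=p\,1_e$.

Choose a root $H$. For a clique $L\ne H$, let $P$ be its neighbour towards $H$ and let $S=L\cap P$. An *inward propagation* works from the leaves to the root, performing at each $L\neq H$ the operations

$$m_L=\sum_{L\setminus S}\psi_L,\qquad c_L=\psi_L/m_L,\qquad \psi_P\leftarrow\psi_P\,m_L,$$

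where $0/0=0$. Given a real function $w$ of the variables in $H$, an *outward propagation with $w$* then works away from the root, setting

$$\phi_H=w\,\psi_H,\qquad \phi_L=c_L\sum_{P\setminus S}\phi_P .$$

These are the usual Hugin operations, with the division done early. An outward propagation changes neither $\psi_H$ nor the $c_L$, so it can be repeated with another $w$.

**Lemma 1** *After these propagations, $\phi_K=\sum_{V\setminus K}wf$ for every clique $K$.*

*Proof:* We use induction on the number of cliques; for one clique there is nothing to prove. Let $L$ be the first leaf processed, and let $f'$ be the product of the other tables just after that step. The variables in $L\setminus S$ occur in no other clique, so $f'=\sum_{L\setminus S}f$. Also $f=c_Lf'$, because $m_L=0$ forces $\psi_L=0$.

On the tree without $L$, the remaining operations are a propagation of $f'$. For $K\ne L$, the table $\phi_K$ is therefore the $K$-marginal of $wf'$, and hence of $wf$. Finally, the $L$-marginal of $wf=c_L\,wf'$ is $c_L$ times the $S$-marginal of $wf'$, that is, $c_L\sum_{P\setminus S}\phi_P=\phi_L$. □

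We can now state the main theorem of KG.

**Theorem 2** *Propagate the evidence $e$ inward to a clique containing $A$, and then outward with $w=1_{A=a}$. Let $\phi_K$ be the resulting potential of any clique $K$ containing $B$ and $\Pi$. Then $p_x(a,e)=\alpha x+\beta$, where*

$$\alpha=\frac{\sum_{K:b_i,\pi}\phi_K}{\theta}-\sum_{j\ne i}\frac{\sum_{K:b_j,\pi}\phi_K}{1-\theta}, \tag{3}$$

$$\beta=\sum_{j\ne i}\frac{\sum_{K:b_j,\pi}\phi_K}{1-\theta}+\sum_{K:\Pi\ne\pi}\phi_K. \tag{4}$$

*Proof:* By Lemma 1, $\phi_K=p(K,a,e)$, so (1) gives $\alpha=\sum_K\phi_K\,s$ and $\beta=\sum_K\phi_K\,t$. With $s$ and $t$ taken from Table 1, these are (3) and (4). □

Taking $w=1$ and $E=e$ in the same proof gives the denominator of (2).

**Corollary 1** *Let $\phi_K^*$ be the potential of $K$ after propagating $e$ inward to any root and outward with $w=1$. Then $p_x(e)=\gamma x+\delta$, where $\gamma$ and $\delta$ are given by (3) and (4), respectively, with $\phi_K^*$ in place of $\phi_K$.*

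The propagations do not depend on which parameter is studied. The sensitivity functions of $p(a\mid e)$ for all parameters with $0<\theta<1$ are thus obtained as follows:

1. Propagate $e$ inward to a clique containing $A$.
2. Propagate outward twice, with $w=1_{A=a}$ and with $w=1$.
3. For each parameter, sum its $s$ and $t$ against the two potentials of a clique containing its variable and that variable's parents.

The variants in Theorems 3 and 4 of KG follow as well. The former recovers the line $\sum_K\phi_K\,r_x$ from its values at two points. The latter adds the instances of (1) for the events $(A=a,\,e)$ and $(A\ne a,\,e)$.

The condition $\theta>0$ cannot be dropped from any formula based on these potentials. In the network $B\to A$ with $p(b_i)=0$, the joint distribution does not depend on the entry $p(a\mid b_i)$, yet this entry is the value of $p_x(a)$ at $x=1$.

## 5 ALL OUTPUTS AND ONE PARAMETER

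When the parameter is fixed and the output ranges over all variables, we propagate the slope and the intercept themselves.

**Theorem 3** *Propagate $e$ inward to a clique containing $B$ and $\Pi$. Let $\sigma_L$ and $\tau_L$ be the potentials obtained by outward propagation with $s$ and with $t$, respectively. Then, for every clique $L$,*

$$p_x(L,e)=x\,\sigma_L+\tau_L .$$

*Proof:* By Theorem 1, $p_x1_e=x\,sf+tf$. Take the $L$-marginal and apply Lemma 1. □

For any variable $A$, choose a clique $L$ containing it. Summing $\sigma_L$ and $\tau_L$ over the configurations with $A=a$ gives $\alpha$ and $\beta$. Adding the sums over $A\neq a$ gives $\gamma$ and $\delta$. One may equally propagate $r_x$ for two distinct values of $x$ and interpolate, which is Theorem 5 of KG.

## 6 $n$-WAY ANALYSIS

Now let $n$ entries $\theta_k=p(B_k=b^k\mid\Pi_k=\pi_k)\in(0,1)$ be varied to $X=(x_1,\dots,x_n)$, giving a distribution $p_X$. We assume only that the pairs $(B_k,\pi_k)$ are distinct, so that no conditional distribution is varied twice. This is weaker than the independence assumption of KG. Let $s_k$ and $t_k$ be the functions of Table 1 for the $k$th parameter.

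**Theorem 4** *Let $C$ be a clique containing every $B_k$ and $\Pi_k$, and let $\phi_C=p(C,e)$. Then*

$$p_X(e)=\sum_C\phi_C\prod_{k=1}^n(s_kx_k+t_k). \tag{5}$$

*Thus $p_X(e)$ is multilinear, and for $Z\subseteq\{1,\dots,n\}$ the coefficient of $\prod_{k\in Z}x_k$ is*

$$\sum_C\phi_C\prod_{k\in Z}s_k\prod_{k\notin Z}t_k. \tag{6}$$

*Proof:* Each weight equals $1$ outside its own conditional distribution, so the $n$ variations together multiply $p$ by the product of the $n$ weights. This product depends only on $C$. Summing over the configurations consistent with $e$ gives (5), and (6) is the distributive law. □

Theorem 6 of KG states a different formula, which needs a correction. Let $M$ be the set of configurations of $C$ in which $\Pi_k=\pi_k$ for every $k$. For a configuration in $M$, put $Y=\{k:B_k=b^k\}$. By Table 1, the factor multiplying $\phi_C$ in (6) is zero unless $Y\subseteq Z$, and then it equals

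$$\frac{(-1)^{|Z\setminus Y|}}{\prod_{k\in Y}\theta_k\prod_{k\notin Y}(1-\theta_k)} .$$

Hence the part of (6) coming from $M$ is exactly the coefficient that KG call $\gamma_X(Z)$. For the configurations outside $M$, they add the constant $\sum_{C:\Pi\ne\pi}\phi_C$. Equation (5) confirms this whenever every configuration with $\phi_C>0$ matches either all or none of the $\pi_k$, and in particular for $n=1$. A configuration that matches only some of them, however, still has a non-constant weight.

For a counterexample, take binary variables $U_1,U_2,B_1,B_2,D$, with arcs $U_1\to B_1$ and $U_2\to B_2$, and with an arc into $D$ from each of the other four. All five variables form one clique. Set every table entry to $1/2$, vary

$$x_1=p(B_1=1\mid U_1=1),\qquad x_2=p(B_2=1\mid U_2=0),$$

and let $e$ be $B_1=1$. The hypotheses of KG hold, and $p_X(e)=x_1/2+1/4$. The configurations in $M$ contribute only $x_1/4$, and no added constant can supply the missing $x_1/4$. Their conclusion that one propagation determines all $2^n$ coefficients remains true, with (6) as the formula.

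## 7 CONCLUDING REMARKS

The main theorem of Kjærulff and van der Gaag follows from writing proportional co-variation as multiplication by $sx+t$. Summing $s$ and $t$ against a clique potential gives the coefficients for one output. Propagating them gives the coefficients for all outputs, and multiplying several weights gives the $n$-way coefficients.

The particular entries of Table 1 matter only for the explicit formulas. Equations (1), (5) and (6) hold for any co-variation scheme that multiplies the varied conditional distribution by a weight linear in the parameter.
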